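# How close to singular can the long-run covariance matrix of the empirical distribution function be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open-end monitoring procedures of Holmes, Kojadinovic and Verhoijsen invert the long-run covariance matrix of the empirical distribution function at $p$ points. For $p\ge2$, we study how small its least eigenvalue can be over all stationary series with a given marginal whose strong mixing coefficients satisfy $\alpha_r\le r^{-\gamma}$ beyond lag $\tau$. The answer depends on Diophantine properties of the values of the distribution function at the points. Let $\gamma$ be finite and large enough in terms of $p$, and assume a support condition that is automatic for distinct quantiles of continuous univariate observations. For almost every choice of the values, the worst case is then $\tau^{-\max\{4p-1,\,(p-1)(p+2)\}}$ up to logarithmic factors. For $p\ge4$, the same holds over $\tau$-dependent series. Equally spaced quantile levels allow a singular matrix, whereas the levels $2^{j/(p+1)}-1$ guarantee the above rate.

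## 1. Introduction

Sequential tests in the tradition of Chu, Stinchcombe and White (1996) compare a detector with a threshold after each new observation. For serially dependent data, the detector is commonly standardized by the inverse of a long-run covariance matrix, so that its limiting null distribution is free of unknown parameters (see, e.g., Gösmann, Kley and Dette, 2021). The invertibility of that matrix is usually an assumption.

This work concerns the matrix used by Holmes, Kojadinovic and Verhoijsen (2022), hereafter HKV. Let $(X_i)$ be a stationary $d$-dimensional time series with contemporary distribution function (d.f.) $F$, and let $\mathcal P=(x_1,\dots,x_p)$ be points of $\mathbb R^d$ chosen by the user. Set

$$
Y_i=\big(\mathbf 1(X_i\le x_1),\dots,\mathbf 1(X_i\le x_p)\big),\qquad \mu=\big(F(x_1),\dots,F(x_p)\big),\qquad \Sigma=\sum_{i\in\mathbb Z}\operatorname{Cov}(Y_0,Y_i).
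$$

Given an estimator $\Sigma_m$ of $\Sigma$ computed from a learning sample of size $m$, the detector of HKV is

$$
D_m^{\mathcal P}(k)=\max_{m\le j<k}\frac{j(k-j)}{m^{3/2}}\,\|\bar Y_{1:j}-\bar Y_{j+1:k}\|_{\Sigma_m^{-1}},\qquad k>m,
$$

where $\bar Y_{j:k}$ is the mean of $Y_j,\dots,Y_k$ and $\|y\|_M^2=y^\top My/p$. Their Condition 2.3 requires $\Sigma$ to be positive-definite, and their Remark 2.4 discusses how to choose $\mathcal P$ accordingly for independent observations.

By taking quantiles as evaluation points, the user controls $\mu$, but not the serial dependence. This suggests the following question: *given the points, how close to singular can $\Sigma$ be made by serial dependence with a given length of memory?*

A small example shows that dependence matters. Let $U_i,U_i'$, $i\in\mathbb Z$, be independent standard uniforms. Let $G_i$ equal $0$ if $U_i$ is smaller than both $U_{i-1}$ and $U_{i+1}$, equal $2$ if it is larger than both, and equal $1$ otherwise. The series $X_i=(G_i+U_i')/3$ is 2-dependent with standard uniform margins, and

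$$
\mathbf 1(X_i\le \tfrac13)+\mathbf 1(X_i\le \tfrac23)-1=\mathbf 1(G_i=0)-\mathbf 1(G_i=2).
$$

Since peaks and troughs alternate, these variables have bounded partial sums. Thus $\Sigma$ is singular at the tertiles, which are the levels proposed by HKV for $p=2$.

Earlier work deals mainly with exact degeneracy. Leonov (1961) related bounded variances of partial sums to coboundaries. Janson (2015) made this explicit for finitely dependent sequences, derived a criterion for positive variance for block factors, and asked for usable criteria under mixing. Heuberger, Kropf and Wagner (2015) gave a criterion for singular covariance matrices of outputs of finite transducers. In ergodic theory, it is classical that bounded discrepancy of an indicator forces an eigenvalue determined by its mean (Furstenberg, Keynes and Shapiro, 1973; Halász, 1976; see also Aizenman, Goldstein and Lebowitz, 2001). One step of our proof is a quantitative form of that argument. We are not aware of a published lower bound on the least eigenvalue of $\Sigma$ that involves only $\mu$ and the mixing coefficients.

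The goal of this work is to give such a bound and to show that it is sharp. Under the assumptions of Theorem 3.2 (fast enough polynomial mixing beyond lag $\tau$, a support condition, and $\mu$ outside a null set), the worst-case least eigenvalue is $\tau^{-\theta_p}$ up to logarithmic factors, where

$$
\theta_p=\max\{4p-1,\ (p-1)(p+2)\}. \tag{1.1}
$$

Thus $\theta_p=7,11,18,28,40$ for $p=2,\dots,6$. The two terms in (1.1) come from different mechanisms. The second is arithmetic, and it dominates from $p=4$ onwards.

Section 2 states lower and upper bounds for given points. Section 3 evaluates them for typical points and for two explicit choices. Section 4 contains concluding remarks, and the proofs are gathered in the appendices.

Throughout, $p\ge2$ and, without loss of generality, time is indexed by $\mathbb Z$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\langle x\rangle$ for the distance from $x\in\mathbb R$ to the nearest integer. The positive constants $c$ and $C$ may change from line to line.

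## 2. Bounds on the least eigenvalue

### 2.1 The worst case and a Diophantine function

The strong mixing coefficients of $(X_i)$ are

$$
\alpha_r=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_i,\,i\le0),\ B\in\sigma(X_i,\,i\ge r)\big\}.
$$

A series is *$\tau$-dependent* if $\alpha_{\tau+1}=0$. Fix $\gamma\in(5,\infty]$. For an integer $\tau\ge1$, we consider the following condition.

**Condition 2.1** (Memory $\tau$). *The series $(X_i)$ is stationary with d.f. $F$, and $\alpha_r\le r^{-\gamma}$ for all $r>\tau$.*

For $\gamma=\infty$, this means $\tau$-dependence. Given $F$, $\mathcal P$ and $\gamma$, the quantity of interest is

$$
\lambda^*(\tau)=\inf\{\lambda_{\min}(\Sigma):\ (X_i)\text{ satisfies Condition 2.1}\}.
$$

A vector $a\in\mathbb Z^p$ is *primitive* if its coordinates have greatest common divisor one. Define its *height* $h(a)$ as the least $h$ such that the hyperplane $a^\perp$ is spanned by integer vectors of norm at most $h$. For $t\ge1$, let $\mathcal A_t$ be the set of primitive vectors of height at most $t$, and let

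$$
\delta_\mu(t)=\min_{a\in\mathcal A_t}\frac{\langle a\cdot\mu\rangle}{|a|^2}.
$$

The function $\delta_\mu$ is nonincreasing.

**Remark 2.2.** The cross product of $p-1$ linearly independent integer vectors in $a^\perp$ is a nonzero integer multiple of $a$. Hadamard's inequality therefore gives

$$
|a|\le h(a)^{p-1}, \tag{2.1}
$$

so $\mathcal A_t$ is finite. The order in (2.1) is attained by $a=(1,N,\dots,N^{p-1})$, whose height is at most $N+1$.

### 2.2 A lower bound

The following result is proven in Appendix A. It requires nothing of $F$ or $\mathcal P$.

**Theorem 2.3.** *There is a constant $C_p\ge1$, depending only on $p$, such that, for every stationary series with $\sum_r\alpha_r^{1/5}<\infty$, every $\mathcal P$ and every integer $\tau\ge1$,*

$$
\lambda_{\min}(\Sigma)+\sum_{r>\tau}\alpha_r^{1/5}\ \ge\ \frac1{C_p}\min\big\{\delta_\mu(C_p\tau),\ \tau^{-(4p-1)}\big\}.
$$

**Remark 2.4.** The eigenvector associated with $\lambda_{\min}(\Sigma)$ need not have a rational direction. The main part of the proof shows that, if the eigenvalue is very small, the eigenvector can be replaced by an integer vector of height $O(\tau)$. Up to the mixing term, this costs only a constant factor in the Rayleigh quotient. An ordinary perturbation bound would be far too weak for this purpose.

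### 2.3 Upper bounds

Let $V\subseteq\{0,1\}^p$ be the support of $Y_0$. It depends only on $F$ and $\mathcal P$.

**Condition 2.5** (On the support). *The differences of the elements of $V$ generate the group $\mathbb Z^p$.*

**Remark 2.6.** If $d=1$ and $0<F(x_1)<\dots<F(x_p)<1$, the differences include all coordinate vectors, so Condition 2.5 holds. It also holds if $X_0$ has support $\mathbb R^d$ and the points are distinct. Indeed, $V$ then contains $0$ and the $p$ vectors $(\mathbf 1(x_j\le x_i))_{1\le i\le p}$, which form a unit triangular matrix after a suitable ordering of the points.

The next result, proven in Appendix B, shows that both terms of the minimum in Theorem 2.3 are needed.

**Theorem 2.7.** *Assume that Condition 2.5 holds.*

*(i) There is a constant $C$, depending only on the law of $Y_0$, such that, for every $\tau\ge C$, some stationary $\tau$-dependent series with d.f. $F$ has $\lambda_{\min}(\Sigma)\le\delta_\mu(\tau/C)$.*

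*(ii) If $\gamma<\infty$, there is a constant $C$, depending only on $\gamma$ and the law of $Y_0$, such that $\lambda^*(\tau)\le C\tau^{-(4p-1)}(\log\tau)^6$ for every $\tau\ge C$.*

**Remark 2.8.** Both constructions cut time into blocks of length of order $\tau$ and prescribe the sum of $a\cdot Y_i$ over each block. That sum must be an integer, so a rounding error appears. In (i), the errors of different blocks are conditionally independent. In (ii), each error is carried over to the next block. This would create long memory, but the carried amount is concealed by noise of large amplitude and very small long-run variance.

## 3. The choice of the evaluation points

### 3.1 Typical points

The following proposition is proven in Appendix C.

**Proposition 3.1.** *(i) For Lebesgue-almost every $\mu\in(0,1)^p$, there is $C$ such that, for all $t\ge2$,*

$$
C^{-1}t^{-(p-1)(p+2)}(\log t)^{-2}\le\delta_\mu(t)\le C\,t^{-(p-1)(p+2)}(\log t)^2 .
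$$

*(ii) If $\mu=(2^{j/(p+1)}-1)_{1\le j\le p}$, then $\delta_\mu(t)\ge c\,t^{-(p-1)(p+2)}$ for all $t\ge1$, where $c>0$ depends only on $p$.*

Combined with the bounds of Section 2, it determines the worst case for typical points. The proof is also in Appendix C.

**Theorem 3.2.** *There is a Lebesgue null set $\mathcal N\subset(0,1)^p$ with the following property. Assume that Condition 2.5 holds, that $\mu\notin\mathcal N$ and that $\gamma>5(\theta_p+1)$, where $\theta_p$ is defined in (1.1). If $p\in\{2,3\}$, assume also that $\gamma<\infty$. Then there is $C$ such that, for all $\tau\ge C$,*

$$
C^{-1}\tau^{-\theta_p}(\log\tau)^{-2}\le\lambda^*(\tau)\le C\,\tau^{-\theta_p}(\log\tau)^{6}.
$$

**Remark 3.3.** For $p\ge4$, the exponent is the same for the geometrically mixing class defined by $\alpha_r\le\exp(-r/\tau)$, $r\ge1$. Since $\alpha_r\le1/4$, this class contains the $\tau$-dependent series. For any finite $\gamma$, its members satisfy Condition 2.1 with memory $O(\tau\log\tau)$.

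### 3.2 Explicit points

For continuous univariate observations, HKV propose the quantile levels $j/(p+1)$. The vector $a=(1,0,\dots,0,1)$ has height $\sqrt2$ and satisfies $a\cdot\mu=1$ for these levels. By Theorem 2.7(i), $\lambda^*(\tau)=0$ for all large $\tau$, for every $p\ge2$. The same is true of any levels that are symmetric about $1/2$.

A modest change of the levels removes the problem. The following corollary is proven in Appendix C.

**Corollary 3.4.** *Assume that $F(x_j)=2^{j/(p+1)}-1$ for $1\le j\le p$, and that $\gamma>5(\theta_p+1)$.*

*(i) There is $c>0$, depending only on $p$, such that $\lambda^*(\tau)\ge c\,\tau^{-\theta_p}$ for all $\tau$ large enough in terms of $p$ and $\gamma$.*

*(ii) For every stationary series with d.f. $F$ and $\alpha_r=O(r^{-\gamma})$, the matrix $\Sigma$ is positive-definite. Consequently, if $\Sigma_m\to\Sigma$ in probability and $\eta>0$, then, as $m\to\infty$,*

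$$
\sup_{k>m}(m/k)^{\frac32+\eta}D_m^{\mathcal P}(k)\ \rightsquigarrow\ \sup_{1\le s\le t<\infty}t^{-\frac32-\eta}\|tW(s)-sW(t)\|_{I_p},
$$

*where $W$ is a $p$-dimensional standard Brownian motion.*

For $p\in\{2,3\}$ and finite $\gamma$, Theorem 2.7(ii) shows that no points satisfying Condition 2.5 improve the rate in (i) by more than a logarithmic factor.

## 4. Concluding remarks

- The results concern worst cases at deterministic points, such as the population quantiles at which HKV assume positive-definiteness. They do not say that common time series models are badly conditioned, and they do not address the error of $\Sigma_m$.

- The requirement $\gamma>5(\theta_p+1)$ was not optimized. It covers all geometrically mixing series, but it is much stronger than the requirement $\gamma>3$ in the limit theorem of HKV. For $p\in\{2,3\}$ and exact $\tau$-dependence, we prove the lower bound of Theorem 3.2 but not a matching upper bound.

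- For $p\ge4$, we do not know whether exceptional levels can achieve an exponent smaller than $(p-1)(p+2)$. For $\tau$-dependent series, Theorems 2.3 and 2.7 reduce this to a purely arithmetic question about $\delta_\mu$.

## Appendix A: Proof of Theorem 2.3

The proof rests on four lemmas. The first uses the transference theorem of Banaszczyk (1993): if the dual of a lattice of rank $k$ has no nonzero vector shorter than $s$, then the lattice contains $k$ linearly independent vectors of norm at most $k/s$.

**Lemma A.1.** *For every unit vector $u\in\mathbb R^p$ and every $\rho\in(0,1]$, there is a primitive $a$ with $\operatorname{dist}(a,\mathbb Ru)\le\rho$ and $h(a)\le2p/\rho$.*

*Proof.* By Minkowski's convex body theorem, there are nonzero integer vectors within distance $\rho$ of $\mathbb Ru$. Let $a$ be a shortest one. It is primitive, since otherwise it could be divided by an integer.

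The dual of the lattice $a^\perp\cap\mathbb Z^p$ is the orthogonal projection of $\mathbb Z^p$ onto $a^\perp$. Suppose that this projection contains a vector $w$ with $0<|w|\le\rho/2$. Then $z=sa+w$ is a nonzero integer vector for some $|s|\le1/2$. It satisfies $\operatorname{dist}(z,\mathbb Ru)\le\rho$ and $|z|^2\le(|a|^2+1)/4<|a|^2$, which contradicts the choice of $a$. The transference theorem now gives the bound on $h(a)$. ∎

For the rest of this appendix, fix $\tau$ and write

$$
\Delta=\sum_{r>\tau}\alpha_r^{1/5},\qquad \mathcal F_n=\sigma(X_i,\,i\le n),\qquad \mathcal G_n=\sigma(X_i,\,i>n).
$$

Note that $\alpha_{\tau+1}\le\Delta^5$. We use the standard inequality $|\operatorname{Cov}(Z,Z')|\le4\alpha_r\|Z\|_\infty\|Z'\|_\infty$ for real variables that are measurable with respect to $\mathcal F_0$ and $\mathcal G_{r-1}$, respectively. It holds with the constant $16$ for complex variables (Bradley, 2007).

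For $w\in\mathbb R^p$, let $\sigma(w)=(w^\top\Sigma w)^{1/2}$, which is a seminorm. Let $\xi_i=w\cdot(Y_i-\mu)$ and $T_n=\xi_1+\dots+\xi_n$. We apply the martingale decomposition of Gordin (1969) in both directions of time:

$$
g_n=-\sum_{j\ge1}\mathbb E(\xi_{n+j}\mid\mathcal F_n),\qquad \tilde g_n=\sum_{j\ge1}\mathbb E(\xi_{n+1-j}\mid\mathcal G_n),
$$

$$
M_n=T_n-g_n+g_0,\qquad \tilde M_n=T_n-\tilde g_n+\tilde g_0,\qquad f_n=\tilde g_n-g_n .
$$

These variables are linear in $w$, which is shown as a superscript when needed.

**Lemma A.2.** *Assume that $\Delta\le1/\tau$ and let $B=\sqrt p\,|w|$.*

*(i) In each of the series defining $g_n$ and $\tilde g_n$, the sum of the first $\tau$ terms is bounded by $B\tau$ and the remainder has $L^2$ norm at most $2B\Delta$. In particular, $\|g_n\|_2,\|\tilde g_n\|_2\le3B\tau$.*

*(ii) $(M_n)$ is a martingale for $(\mathcal F_n)$, and $\|M_n\|_2=\|\tilde M_n\|_2=\sqrt n\,\sigma(w)$.*

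*(iii) $\|f_n\|_2^2\le12B\tau^{3/2}\sigma(w)+36B^2\tau\Delta$.*

*Proof.* We have $|\xi_i|\le B$ and

$$
\|\mathbb E(\xi_j\mid\mathcal F_0)\|_2^2=\operatorname{Cov}\{\xi_j,\mathbb E(\xi_j\mid\mathcal F_0)\}\le4B^2\alpha_j .
$$

The same bound holds for $\mathbb E(\xi_{1-j}\mid\mathcal G_0)$. This gives (i).

Next,

$$
M_1=\sum_{i\ge1}\{\mathbb E(\xi_i\mid\mathcal F_1)-\mathbb E(\xi_i\mid\mathcal F_0)\},\qquad \tilde M_1=\sum_{i\le1}\{\mathbb E(\xi_i\mid\mathcal G_0)-\mathbb E(\xi_i\mid\mathcal G_1)\}.
$$

Hence $M_n$ is a sum of stationary martingale differences, and $\tilde M_n$ is a sum of stationary reverse martingale differences. Both variances are linear in $n$. Both sums stay at bounded $L^2$ distance from $T_n$, and $\mathbb ET_n^2/n\to\sigma(w)^2$. This gives (ii).

For (iii), stationarity yields

$$
\mathbb E\{(f_\tau-f_0)(g_0+\tilde g_\tau)\}=\mathbb Ef_0^2+2\,\mathbb E(g_0\tilde g_\tau)-\mathbb E(g_0g_\tau)-\mathbb E(\tilde g_0\tilde g_\tau).
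$$

Since $f_\tau-f_0=M_\tau-\tilde M_\tau$, the left-hand side is at most $2\sqrt\tau\,\sigma(w)\cdot6B\tau$. The variables $\mathbb E(g_\tau\mid\mathcal F_0)$ and $\mathbb E(\tilde g_0\mid\mathcal G_\tau)$ are remainders as in (i), so each of the last two terms is at most $6B^2\tau\Delta$ in absolute value. Finally, splitting $g_0$ and $\tilde g_\tau$ as in (i) gives

$$
|\mathbb E(g_0\tilde g_\tau)|\le4B^2\tau^2\alpha_{\tau+1}+8B^2\tau\Delta\le12B^2\tau\Delta .
$$

Together these bounds give (iii). ∎

Let $\chi(x)=\exp(2\pi\mathrm ix)$. Define the *spread modulo one* of a real random variable $Z$ by

$$
\operatorname{sp}(Z)=\frac1{2\pi}\inf_{x\in\mathbb R}\|\chi(Z)-\chi(x)\|_2=\Big(\frac{1-|\mathbb E\chi(Z)|}{2\pi^2}\Big)^{1/2}.
$$

**Lemma A.3.** *The spread is subadditive and satisfies $\operatorname{sp}(Z)\le\|Z\|_2$. It is unchanged by a change of sign and by the addition of a constant or of an integer-valued variable. If $\mathbb EZ=0$ and $\mathbb EZ^4<\infty$, then $\operatorname{sp}(Z)^2\ge\mathbb EZ^2-27\,\mathbb EZ^4$.*

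*Proof.* All claims but the last follow directly from the first expression for the spread. For the last, let $Z'$ be an independent copy of $Z$. Using $1-\cos x\ge x^2/2-x^4/24$, we get

$$
\operatorname{sp}(Z)^2\ge\frac{1-|\mathbb E\chi(Z)|^2}{4\pi^2}=\frac{\mathbb E\{1-\cos2\pi(Z-Z')\}}{4\pi^2}\ge\mathbb EZ^2-\frac{\pi^2}6\,\mathbb E(Z-Z')^4 .
$$

It remains to note that $\mathbb E(Z-Z')^4\le16\,\mathbb EZ^4$. ∎

The next lemma says that a sum with small increments cannot acquire variance without spreading out modulo one. Its proof adapts the stopping argument of Hoffmann-Jørgensen (1974).

**Lemma A.4.** *There is an absolute constant $\varepsilon\in(0,1/50]$ with the following property. If $\Delta\le1/\tau$, $\sqrt p\,|w|\le\varepsilon/\tau$ and $\sigma(w)^2>\Delta$, then there is $n\ge1$ such that*

$$
\sqrt n\,\sigma(w)\le37\varepsilon\qquad\text{and}\qquad\operatorname{sp}(T_n)\ge20\varepsilon .
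$$

*Proof.* Let $\varepsilon\le1/50$, to be fixed at the end. By Lemma A.2, $\|g_0\|_2\le3\varepsilon$ and $\sigma(w)=\|M_1\|_2\le7\varepsilon$. Let $n$ be the least integer with $\sqrt n\,\sigma(w)\ge30\varepsilon$. Then

$$
\sqrt n\,\sigma(w)\le37\varepsilon,\qquad n\Delta\le1,\qquad \|T_n\|_2\ge24\varepsilon .
$$

Put $T^*=\max_{1\le k\le n}|T_k|$. By Lemma A.2(i), the $L^2$ norm of $\max_{1\le k\le n}|g_k|$ is at most $\varepsilon+2\varepsilon\sqrt n\,\Delta\le3\varepsilon$. Doob's inequality then gives $\|T^*\|_2\le80\varepsilon$, so that $\mathbb P(T^*>160\varepsilon)\le1/4$.

Let $x\ge0$, and suppose that $|T_k|$ first exceeds $x$ at time $k\le n$. As $|\xi_i|\le\varepsilon/\tau$, we have $|T_i|\le x+2\varepsilon$ for all $i\le k+\tau$. For $T^*$ to exceed $x+162\varepsilon$, it is therefore necessary that

$$
\max_{1\le i\le n}|T_{k+\tau+i}-T_{k+\tau}|>160\varepsilon .
$$

This event belongs to $\mathcal G_{k+\tau}$ and has probability at most $1/4$. Summing over $k$, we obtain

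$$
\mathbb P(T^*>x+162\varepsilon)\le\tfrac14\,\mathbb P(T^*>x)+n\alpha_{\tau+1}.
$$

Hence $\mathbb P(T^*>162j\varepsilon)\le4^{-j}+\frac43n\alpha_{\tau+1}$ for all integers $j\ge0$.

Now $T^*\le n\varepsilon$ and $n^5\alpha_{\tau+1}\le(n\Delta)^5\le1$. Integrating the tail bound over $[0,n\varepsilon]$ gives $\mathbb ET_n^4\le A\varepsilon^4$, where $A$ is an absolute constant that does not depend on $\varepsilon$. By Lemma A.3,

$$
\operatorname{sp}(T_n)^2\ge576\varepsilon^2-27A\varepsilon^4 .
$$

This is at least $400\varepsilon^2$ once $\varepsilon$ is chosen with $27A\varepsilon^2\le176$. ∎

**Proof of Theorem 2.3.** Let $\lambda=\lambda_{\min}(\Sigma)$, let $u$ be a corresponding unit eigenvector, and let $\varepsilon$ be as in Lemma A.4. Apply Lemma A.1 with $\rho=\varepsilon/(\sqrt p\,\tau)$. It gives $a\in\mathcal A_{C_0\tau}$, where $C_0=2p^{3/2}/\varepsilon$. Write $a=b+e$, where $b$ is the orthogonal projection of $a$ onto $\mathbb Ru$. Using (2.1), we have

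$$
\sqrt p\,|e|\le\varepsilon/\tau,\qquad |b|\le|a|\le(C_0\tau)^{p-1},\qquad \sigma(b)\le|a|\sqrt\lambda .
$$

We may assume that $\lambda+\Delta\le c_0\tau^{-(4p-1)}$, for a small $c_0\in(0,\varepsilon^2]$ depending only on $p$, since otherwise there is nothing to prove. Then $\Delta\le\min(1/\tau,\varepsilon^2)$, and Lemma A.2 gives

$$
\|M_\tau^b\|_2^2\le C\tau^{2p-1}\lambda,\qquad \|f_\tau^b\|_2^2\le C\tau^{(4p-1)/2}\sqrt\lambda+C\tau^{2p-1}\Delta,
$$

where $C$ depends only on $p$. Choose $c_0$ so that both right-hand sides are at most $\varepsilon^2$.

*Step 1: $g_0^b$ and $g_0^a$ are concentrated modulo one.* We have

$$
T_\tau^a=Z+\tilde g_\tau^b-g_0^b,\qquad\text{where } Z=T_\tau^e+M_\tau^b-f_\tau^b\ \text{ and }\ \|Z\|_2\le3\varepsilon .
$$

As $a$ is an integer vector, $\chi(T_\tau^a)$ is constant. Hence

$$
|\mathbb E\chi(\tilde g_\tau^b-g_0^b)|=|\mathbb E\chi(Z)|\ge1-18\pi^2\varepsilon^2 .
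$$

The variable $g_0^b$ is $\mathcal F_0$-measurable, and $\tilde g_\tau^b$ is $\mathcal G_\tau$-measurable. By the covariance inequality,

$$
|\mathbb E\chi(g_0^b)|\ge1-18\pi^2\varepsilon^2-16\alpha_{\tau+1}\ge1-32\pi^2\varepsilon^2 .
$$

Thus $\operatorname{sp}(g_0^b)\le4\varepsilon$. Since $\|g_0^e\|_2\le3\varepsilon$, we also have $\operatorname{sp}(g_0^a)\le7\varepsilon$, and so $|\mathbb E\chi(g_0^a)|\ge1/2$.

*Step 2: $\langle a\cdot\mu\rangle\le\pi^2\sigma(a)^2$.* The definition of $M_1^a$ and the fact that $a\cdot Y_1$ is an integer give

$$
\chi(a\cdot\mu)\,\chi(g_1^a)=\chi(g_0^a)\,\chi(-M_1^a).
$$

By the martingale property, $|\mathbb E\{\chi(-M_1^a)\mid\mathcal F_0\}-1|\le2\pi^2\,\mathbb E\{(M_1^a)^2\mid\mathcal F_0\}$. Taking expectations and using stationarity, we obtain

$$
|\chi(a\cdot\mu)-1|\,|\mathbb E\chi(g_0^a)|\le2\pi^2\sigma(a)^2 .
$$

The claim follows from Step 1 and the inequality $|\chi(x)-1|\ge4\langle x\rangle$.

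*Step 3: $\sigma(e)\le4\sigma(b)+\sqrt\Delta$.* We may suppose that $\sigma(e)^2>\Delta$. Let $n$ be given by Lemma A.4 with $w=e$. The sum $T_n^e+T_n^b=T_n^a$ is an integer-valued variable plus a constant. Lemma A.3 and Step 1 therefore give

$$
20\varepsilon\le\operatorname{sp}(T_n^e)=\operatorname{sp}(M_n^b+g_n^b-g_0^b)\le\sqrt n\,\sigma(b)+8\varepsilon .
$$

Hence $\sqrt n\,\sigma(b)\ge12\varepsilon\ge\frac{12}{37}\sqrt n\,\sigma(e)$, which proves the claim.

By Step 3, $\sigma(a)\le5\sigma(b)+\sqrt\Delta$, so that $\sigma(a)^2\le26|a|^2(\lambda+\Delta)$. By Step 2,

$$
\delta_\mu(C_0\tau)\le\frac{\langle a\cdot\mu\rangle}{|a|^2}\le26\pi^2(\lambda+\Delta).
$$

The theorem follows with $C_p=\max\{C_0,\,1/c_0,\,26\pi^2\}$. ∎

## Appendix B: Proof of Theorem 2.7

We use Theorem 1 of Holroyd and Liggett (2016): there is a stationary 1-dependent sequence with values in $\{1,2,3,4\}$ whose adjacent terms are almost surely distinct. The existence of finitely dependent partitions of $\mathbb Z$ into long intervals follows from their Corollary 6. The first lemma adds a linear bound on the dependence range. A random subset of $\mathbb Z$ is identified with its indicator sequence.

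**Lemma B.1.** *If $\ell$ is a power of two, there is a stationary $24\ell$-dependent random set $\Xi\subseteq\mathbb Z$, unbounded in both directions, whose consecutive points are at distances in $[\ell,2\ell]$.*

*Proof.* Mark the local maxima of the Holroyd–Liggett sequence. The marks form a stationary 3-dependent sequence, and consecutive marks are at distances between 2 and 6.

For $\ell=1$, take $\Xi=\mathbb Z$. Suppose that $\Xi$ has been constructed for $\ell$. Number its points increasingly, giving number 1 to the first positive point. Keep the points whose numbers are marked in an independent copy of the marks. The resulting set $\Xi'$ has gaps in $[2\ell,12\ell]$. It is stationary, because its conditional law given $\Xi$ does not depend on where the numbering starts.

The interval $(0,24\ell]$ contains at least three points of $\Xi$. Given $\Xi$, the restrictions of $\Xi'$ to $(-\infty,0]$ and to $(24\ell,\infty)$ are therefore independent. Their conditional laws depend only on the corresponding restrictions of $\Xi$. Hence $\Xi'$ is $24\ell$-dependent.

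Finally, cut each gap of $\Xi'$ from left to right into pieces of length $2\ell$, merging any remainder with the last piece. The new gaps lie in $[2\ell,4\ell]$. Whether a site belongs to the new set is determined by $\Xi'$ within distance $12\ell$ of that site. The new set is thus stationary and $48\ell$-dependent. ∎

Let $q=(q_y)_{y\in V}$ be the law of $Y_0$.

**Lemma B.2.** *Under Condition 2.5, there is $C_1\ge1$, depending only on $q$, with the following property. For every $t\ge1$ and $a\in\mathcal A_t$, there is $\omega\in\mathbb R^V$ such that, for all integers $n\ge C_1t$ and $J$ with $|J-n\,a\cdot\mu|\le t|a|$, there is a random word $(y_1,\dots,y_n)\in V^n$ satisfying*

$$
a\cdot(y_1+\dots+y_n)=J,\qquad \operatorname{Law}(y_i)=q+\frac{J-n\,a\cdot\mu}{n}\,\omega,\quad 1\le i\le n .
$$

*Proof.* We use random rounding. Suppose that $x=z+\sum_js_jb_j$, where $z$ and the $b_j$ are integer vectors. Replace each $s_j$ by $\lfloor s_j+U_j\rfloor$, with $U_j$ standard uniform. This gives a random integer point of the same affine space, with mean $x$ and at distance at most $\sum_j|b_j|$ from $x$.

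The point $n\mu+(J-n\,a\cdot\mu)a/|a|^2$ lies in the hyperplane $\{x:a\cdot x=J\}$, which contains an integer point because $a$ is primitive. Round it using a basis of $a^\perp$ made of integer vectors of norm at most $t$. We obtain a random $S\in\mathbb Z^p$ with $a\cdot S=J$ and $|S-n\mu|\le pt$.

Define $L:\mathbb R^V\to\mathbb R^{p+1}$ by $Lx=(\sum_yx_y\,y,\ \sum_yx_y)$. By Condition 2.5, $L$ maps $\mathbb Z^V$ onto $\mathbb Z^{p+1}$, so it has an integer right inverse $R$. Its kernel has a basis of integer vectors, which we fix. The point $nq+R(S-n\mu,0)$ belongs to $R(S,n)+\ker L$. Rounding it gives a random $N\in\mathbb Z^V$ with

$$
LN=(S,n),\qquad |N-nq|\le Ct,\qquad \mathbb EN=nq+(J-n\,a\cdot\mu)\,\omega,
$$

where $\omega=R(a/|a|^2,0)$ and $C$ depends only on $V$. If $C_1$ is large enough, the coordinates of $N$ are nonnegative. Take $N_y$ copies of each $y\in V$ and arrange them in uniformly random order. ∎

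**Proof of Theorem 2.7.** Let $t=\tau/(56C_1)$, and assume that $t\ge1$. Let $\ell$ be the power of two in $[C_1t,2C_1t)$, so that $28\ell\le\tau$. Let $\Xi$ be given by Lemma B.1. Its consecutive points $s<s'$ define blocks $(s,s']$. Denote these by $I_j$, $j\in\mathbb Z$, in increasing order and with $0\in I_0$, and let $n_j$ be their lengths.

In each part of the proof, we choose $a\in\mathcal A_t$ and random integers $J_j$ such that

$$
|J_j-n_j\,a\cdot\mu|\le t|a|,\qquad \mathbb E(J_j\mid\Xi)=n_j\,a\cdot\mu . \tag{B.1}
$$

These integers will also have the following property.

(L) Given $\Xi$, the joint law of the $J_j$ over any set of consecutive blocks depends only on the lengths of those blocks, and not on their labels.

Given $\Xi$ and $(J_j)$, fill the blocks independently with the words of Lemma B.2. This defines $(Y_i)$. Then draw the $X_i$ conditionally independently, $X_i$ being drawn from $F$ conditioned to have indicator vector $Y_i$. By (L), the series $(X_i)$ is stationary. By (B.1), each $Y_i$ has law $q$, so each $X_i$ has d.f. $F$.

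Let $r>\tau$, $A\in\sigma(X_i,\,i\le0)$ and $B\in\sigma(X_i,\,i\ge r)$. By (L), $\mathbb P(A\mid\Xi)$ depends only on $\Xi\cap(-\infty,2\ell]$, and $\mathbb P(B\mid\Xi)$ depends only on $\Xi\cap(26\ell,\infty)$. These two variables are independent, so

$$
\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B)=\mathbb E\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B\mid\Xi). \tag{B.2}
$$

Moreover, with an error that is bounded uniformly in $n$,

$$
\sum_{i=1}^na\cdot(Y_i-\mu)=\sum_{j:\,I_j\subseteq[1,n]}(J_j-n_j\,a\cdot\mu)+O(1). \tag{B.3}
$$

*Proof of (i).* Let $a$ attain the minimum in $\delta_\mu(t)$. Set $J_j=\lfloor n_j\,a\cdot\mu+U_j\rfloor$, where the $U_j$ are independent standard uniforms, independent of $\Xi$. Then (B.1) and (L) hold. Distinct blocks are independent given $\Xi$, so the series is $\tau$-dependent by (B.2). Furthermore,

$$
\operatorname{Var}(J_j\mid\Xi)\le\langle n_j\,a\cdot\mu\rangle\le n_j\langle a\cdot\mu\rangle .
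$$

By (B.3), $a^\top\Sigma a\le\langle a\cdot\mu\rangle$. Hence $\lambda_{\min}(\Sigma)\le\delta_\mu(t)$.

*Proof of (ii).* Let $\tau$ be large. Take $a=(1,N,\dots,N^{p-1})$ with $N=\lfloor t\rfloor-1$. By Remark 2.2, $a\in\mathcal A_t$, and $|a|$ is of order $\tau^{p-1}$. Put

$$
H=t|a|-1,\qquad K=\frac H{\log\tau},\qquad s=\frac{(\log\tau)^2}K .
$$

Then $s$ is of order $\tau^{-p}(\log\tau)^3$.

Let $(Z_j)$ be independent standard normals and let $\phi_0$ be standard uniform, all independent of each other and of $\Xi$. Define

$$
\zeta_j=KZ_j-(K+s)Z_{j-1}.
$$

Let $\bar\zeta_j=\zeta_j$ if $|\zeta_j|\le H$. Otherwise, let $\bar\zeta_j$ be $\zeta_j$ minus its nearest integer. Define $\phi_j\in[0,1)$ and $J_j$, for all $j\in\mathbb Z$, by

$$
\phi_j\equiv\phi_{j-1}+n_j\,a\cdot\mu+\zeta_j \pmod 1,\qquad J_j=n_j\,a\cdot\mu+\bar\zeta_j+\phi_{j-1}-\phi_j .
$$

The $J_j$ are integers. Each $\phi_j$ is uniform and independent of $(\Xi,(Z_k)_k)$, and each $\bar\zeta_j$ is symmetric. Hence (B.1) and (L) hold.

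We first bound the eigenvalue. The long-run variance of $(\zeta_j)$ is $s^2$. The sequence $(\zeta_j-\bar\zeta_j)$ is 1-dependent, and a Gaussian tail bound gives

$$
\|\zeta_0-\bar\zeta_0\|_2\le CK\exp\{-c(\log\tau)^2\}\le s/2 .
$$

The long-run variance of $(\bar\zeta_j)$ is therefore at most $(s+\sqrt3\,s/2)^2\le4s^2$. In (B.3), the $\phi_j$ telescope and there are at most $n/\ell$ blocks. Hence

$$
\lambda_{\min}(\Sigma)\le\frac{a^\top\Sigma a}{|a|^2}\le\frac{4s^2}{\ell|a|^2}\le C\tau^{-(4p-1)}(\log\tau)^6 .
$$

It remains to verify Condition 2.1. Fix $r>\tau$, condition on $\Xi$, and let $I_{k+1}$ be the block containing $r$. Then $k-1\ge r/(2\ell)-3\ge r/\tau$. Set

$$
P=\big(\phi_0,(\zeta_j)_{j\le0}\big),\qquad Q=(Z_j)_{j\ge k}.
$$

These are independent. The sequence $(J_j)_{j\le0}$ is a function of $P$, and $(J_j)_{j>k}$ is a function of $(Q,\phi_k)$. Up to a constant determined by $\Xi$,

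$$
\phi_k\equiv\phi_0+KZ_k-s(Z_1+\dots+Z_{k-1})-(K+s)Z_0\pmod1 .
$$

Let $\vartheta=K/(K+s)$. The Gaussian variable $\sum_{i\ge0}\vartheta^iZ_{-i}$ is uncorrelated with every $\zeta_j$, $j\le0$. Its covariance with $Z_0$ is $1$ and its variance is $(1-\vartheta^2)^{-1}$. Therefore $\operatorname{Var}(Z_0\mid P)\ge1-\vartheta^2$. Given $(P,Q)$, the variable $\phi_k$ is thus a normal variable reduced modulo one, with variance

$$
v\ge(K+s)^2(1-\vartheta^2)+(k-1)s^2\ge2(\log\tau)^2+s^2r/\tau .
$$

By its Fourier series, the conditional density of $\phi_k$ differs from $1$ by at most $2\sum_{i\ge1}\exp(-2\pi^2i^2v)\le\exp(-v)$. The joint law of $P$ and $(Q,\phi_k)$ consequently has a density within $\exp(-v)$ of $1$ with respect to the product of their laws. As the blocks are filled independently given $(J_j)$, (B.2) yields

$$
\alpha_r\le\exp\{-2(\log\tau)^2-s^2r/\tau\},\qquad r>\tau .
$$

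For large $\tau$, we have $s^2/\tau\ge\tau^{-3p}$. If $r\le\tau^{6p}$, then $2(\log\tau)^2\ge\gamma\log r$. If $r>\tau^{6p}$, then $s^2r/\tau\ge\sqrt r\ge\gamma\log r$. In both cases, $\alpha_r\le r^{-\gamma}$. ∎

## Appendix C: Proofs of Proposition 3.1, Theorem 3.2 and Corollary 3.4

The Borel–Cantelli, second moment and norm arguments below are standard in Diophantine approximation (see, e.g., Cassels, 1957). The additional ingredient is a count of the vectors of bounded height.

**Proof of Proposition 3.1.** *(i)* Let $\mu$ be uniform on $(0,1)^p$. For each nonzero $a\in\mathbb Z^p$, the variable $a\cdot\mu$ is uniform modulo one. The series $\sum_{a\ne0}|a|^{-p}(\log2|a|)^{-2}$ converges. By the Borel–Cantelli lemma, there is almost surely $c>0$ such that

$$
\langle a\cdot\mu\rangle\ge c\,|a|^{-p}(\log2|a|)^{-2}\qquad\text{for all }a\ne0 .
$$

The lower bound follows from (2.1).

For the upper bound, let $t\ge2p$. By Lemma A.1, the sets $\{u:\operatorname{dist}(a,\mathbb Ru)\le2p/t\}$, $a\in\mathcal A_t$, cover the unit sphere. Comparing areas, we get

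$$
1\le C\sum_{a\in\mathcal A_t}(t|a|)^{-(p-1)}.
$$

For any $Q>0$, the terms with $|a|\le Q$ contribute at most $C'Q\,t^{-(p-1)}$ to the right-hand side. This is at most $1/2$ if $Q=c_1t^{p-1}$ with $c_1$ small. Each remaining term is at most $(tQ)^{-(p-1)}$. Hence $\mathcal A_t$ contains at least $c_2t^{p(p-1)}$ vectors of norm greater than $c_1t^{p-1}$, even after keeping only one vector from each pair $\pm a$.

Any two of these primitive vectors are linearly independent, so the corresponding variables $a\cdot\mu$ are pairwise independent modulo one. Let $x=t^{-p(p-1)}(\log t)^2$. For large $t$, Chebyshev's inequality shows that the probability that none of these vectors satisfies $\langle a\cdot\mu\rangle\le x$ is at most $C(\log t)^{-2}$. This is summable along $t=2^j$. Almost surely, for all large $t$ of this form,

$$
\delta_\mu(t)\le\frac{x}{(c_1t^{p-1})^2}=c_1^{-2}\,t^{-(p-1)(p+2)}(\log t)^2 .
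$$

The monotonicity of $\delta_\mu$ extends the bound to all $t\ge2$.

*(ii)* Let $a\in\mathbb Z^p$ be nonzero and let $k$ be an integer nearest to $a\cdot\mu$. Since $2^{1/(p+1)}$ has degree $p+1$, the number $a\cdot\mu-k$ is a nonzero algebraic integer of $\mathbb Q(2^{1/(p+1)})$. Its norm is a nonzero integer, and its images under the other $p$ embeddings have modulus at most $C|a|$. Thus $\langle a\cdot\mu\rangle\ge(C|a|)^{-p}$, and the claim follows from (2.1). ∎

**Proof of Theorem 3.2.** Let $\mathcal N$ be the exceptional set of Proposition 3.1(i), and note that Condition 2.5 implies $\mu\in(0,1)^p$. Under Condition 2.1, the sum $\sum_{r>\tau}\alpha_r^{1/5}$ vanishes if $\gamma=\infty$ and is at most $C\tau^{1-\gamma/5}$ otherwise. As $\gamma>5(\theta_p+1)$, it is $o(\tau^{-\theta_p}(\log\tau)^{-2})$, uniformly over the class. The lower bound then follows from Theorem 2.3 and Proposition 3.1(i).

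If $p\ge4$, then $\theta_p=(p-1)(p+2)$, and the upper bound follows from Theorem 2.7(i) and Proposition 3.1(i). If $p\in\{2,3\}$, then $\theta_p=4p-1$, and it follows from Theorem 2.7(ii). ∎

**Proof of Corollary 3.4.** By Theorem 2.3 and Proposition 3.1(ii),

$$
\lambda_{\min}(\Sigma)\ge c\,\tau^{-\theta_p}-\sum_{r>\tau}\alpha_r^{1/5}\qquad\text{for every }\tau\ge1,
$$

where $c$ depends only on $p$. Under Condition 2.1, the sum is $o(\tau^{-\theta_p})$ uniformly over the class, which gives (i). For a fixed series with $\alpha_r=O(r^{-\gamma})$, the right-hand side is positive for large $\tau$, so $\Sigma$ is positive-definite. Theorem 2.6 and Proposition 2.8 of HKV give the stated convergence for any stationary series with positive-definite $\Sigma$, consistent $\Sigma_m$ and a polynomial strong mixing rate of exponent greater than 3. This proves (ii). ∎

## References

Aizenman, M., Goldstein, S. and Lebowitz, J. L. (2001). Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems. *J. Stat. Phys.* **103**, 601–618.

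Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* **296**, 625–635.

Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*, Vol. 1. Kendrick Press.

Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.

Chu, C.-S. J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. *Econometrica* **64**, 1045–1065.

Furstenberg, H., Keynes, H. and Shapiro, L. (1973). Prime flows in topological dynamics. *Israel J. Math.* **14**, 26–38.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* **10**, 1174–1176.

Gösmann, J., Kley, T. and Dette, H. (2021). A new approach for open-end sequential change point monitoring. *J. Time Series Anal.* **42**, 63–84.

Halász, G. (1976). Remarks on the remainder in Birkhoff's ergodic theorem. *Acta Math. Acad. Sci. Hungar.* **28**, 389–395.

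Heuberger, C., Kropf, S. and Wagner, S. (2015). Variances and covariances in the central limit theorem for the output of a transducer. *European J. Combin.* **49**, 167–187.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* **52**, 159–186.

Holmes, M., Kojadinovic, I. and Verhoijsen, A. (2022). Multi-purpose open-end monitoring procedures for multivariate observations based on the empirical distribution function. arXiv:2201.10311.

Holroyd, A. E. and Liggett, T. M. (2016). Finitely dependent coloring. *Forum Math. Pi* **4**, e9.

Janson, S. (2015). On degenerate sums of $m$-dependent variables. *J. Appl. Probab.* **52**, 1146–1155.

Leonov, V. P. (1961). On the dispersion of time-dependent means of a stationary stochastic process. *Theory Probab. Appl.* **6**, 87–93.
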